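# A Short Proof of the Learning Guarantee for Feature Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature generation enriches a table with derived columns, such as the mean of the rows that share a category. Zhang et al. (2023) justify this practice with a bound on the test loss of empirical risk minimization. Their proof controls every coordinate of every group mean, and then compares estimated and true means for every predictor. In this paper, we show that neither step is needed. The bound follows from one application of the bounded differences inequality and two short expectation estimates. The argument keeps the original constants, assumes less, and improves the group-size term to $O(1/h)$, where $h$ is the number of rows per group. We also treat the average loss on a finite test set. For that quantity, the original inequality holds when there is at least one test group for every three training groups, and it is false if the test set may be arbitrarily small.

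## 1 Introduction

The target of a row in a table often depends on other rows. For example, whether a payment is suspicious depends on what its customer usually spends. The operator GroupByThenMean exposes such information by appending to each row the mean of its group. The main theorem of the OpenFE paper (Zhang et al., 2023, Theorem A.1, stated informally as Theorem 4.1) shows that empirical risk minimization with this feature has vanishing test loss in a two-phase data model.

An analysis of this model faces two challenges. The first is that rows in a group are dependent, which is resolved by treating whole groups as samples. The second is that the target depends on the true group mean, while the learner sees an estimate. Most of the original proof addresses the second challenge. It shows that all estimates are accurate simultaneously, introduces an ideal problem with the true means, and transfers losses to that problem and back.

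Our observation is that the estimation error matters for only one predictor, the true one. Its training loss bounds that of the minimizer. We place this loss inside the random variable to which concentration is applied anyway, so that only its expectation remains to be bounded. That is the variance computation for a sample mean. Our contributions are the following:

- We prove the theorem for the population test loss with one concentration step, no union bound and no ideal problem (Theorem 3.1).
- We extend the proof to finite test sets of every size (Theorem 3.2), and show that the original inequality then needs a condition on that size (Appendix A).
- We shorten the companion lower bound for learning without feature generation, and raise its constant from $3/64$ to the optimal $1/4$ (Theorem 3.3).

## 2 Problem Definition

We work in the setting of Zhang et al. (2023), with the usual convention that suprema and minimizers are measurable.

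**The data model.** Let $\mathcal X\subseteq\mathbb R^d$ be convex, with Euclidean norm $\|x\|\le B$ on $\mathcal X$. Groups are generated independently. For group $i$, a distribution $\mathcal P_i$ on $\mathcal X$ is drawn from a fixed law $\mathcal Q$, and rows $X_{i1},\dots,X_{ih}$ are drawn i.i.d. from $\mathcal P_i$. The targets are
$$
Y_{ij}=f^*(X_{ij},Z_i),\qquad Z_i=\mathbb E_{X\sim\mathcal P_i}[X].
$$
The first $k_1$ groups form the training set and the next $k_2$ form the test set. The categorical feature is a distinct identifier for each group and plays no other role.

The hypothesis class $\mathcal F$ consists of functions $\mathcal X\times\mathcal X\to[0,1]$ and contains $f^*$. The original theorem assumes that every $f\in\mathcal F$ is $C$-Lipschitz in its second argument. We assume this only for $f^*$.

**Feature generation.** GroupByThenMean produces $\hat X_i=\frac1h\sum_jX_{ij}$. The loss on a row is
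$$
\ell_{ij}(f)=\big(f(X_{ij},\hat X_i)-Y_{ij}\big)^2\in[0,1].
$$
Let $L_{\rm train}(f)$ and $L_{\rm test}(f)$ be its averages over the training rows and the test rows. Let $L(f)=\mathbb E\,\ell_{11}(f)$ be the expected loss on a fresh group. The predictor $\hat f$ is any minimizer of $L_{\rm train}$ over $\mathcal F$, chosen from the training set. As in the original theorem, the Rademacher complexity uses one row from each of $k$ independent groups:
$$
\mathrm{Rad}_k(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_i\ell_{i1}(f)\ \ge 0,
$$
where the $\sigma_i$ are independent uniform signs.

**The statement to be proved.** The theorem asserts that for $\delta\in(0,1)$, with probability at least $1-\delta$, the test loss of $\hat f$ is at most
$$
2\,\mathrm{Rad}_{k_1}(\mathcal F)+\sqrt{\frac{2\ln(4/\delta)}{k_1}}+6BC\sqrt{\frac{2d\ln\big(4d(k_1+k_2)/\delta\big)}{h}}.\tag{$\star$}
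$$
It also asserts that the test loss tends to $0$ as $k_1,h\to\infty$, provided that $\mathrm{Rad}_{k_1}(\mathcal F)\to0$.

The original paper uses "test loss" in two senses. It defines it as the finite average $L_{\rm test}$. Its proof, however, applies the classical generalization bound for $L$ and calls the quantity the population loss, and its lower bound also concerns $L$. We cover both senses.

## 3 The Advantage of Feature Generation

The only result we cite is the bounded differences inequality (McDiarmid, 1989; see Boucheron et al., 2013, Theorem 6.2 and its proof). Let $V$ be a function of independent random variables that changes by at most $c_i$ when the $i$-th variable is replaced, and put $v=\sum_ic_i^2$. Then
$$
\mathbb E\,e^{\lambda(V-\mathbb EV)}\le e^{\lambda^2v/8}\quad\text{for all }\lambda>0.\tag{1}
$$
By Markov's inequality, any random variable satisfying (1) obeys
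$$
V\le\mathbb EV+\sqrt{\tfrac v2\ln(1/\delta)}\quad\text{with probability at least }1-\delta.\tag{2}
$$

### 3.1 Learning with the Generated Feature

**Theorem 3.1.** *With probability at least $1-\delta$,*
$$
L(\hat f)\le2\,\mathrm{Rad}_{k_1}(\mathcal F)+\sqrt{\frac{2\ln(1/\delta)}{k_1}}+\frac{B^2C^2}{h}.
$$
*In particular, $L(\hat f)$ is at most $(\star)$ with this probability, for all $k_1,k_2,h,d$.*

*Proof.* Let $\Psi=\sup_{f\in\mathcal F}\big(L(f)-L_{\rm train}(f)\big)$. Since $L_{\rm train}(\hat f)\le L_{\rm train}(f^*)$, we have
$$
L(\hat f)\le\Phi:=\Psi+L_{\rm train}(f^*).
$$
Replacing one training group, with its targets, changes each $L_{\rm train}(f)$ by at most $1/k_1$. It therefore changes $\Phi$ by at most $2/k_1$. By (2) with $v=4/k_1$, with probability at least $1-\delta$,
$$
\Phi\le\mathbb E\Psi+L(f^*)+\sqrt{2\ln(1/\delta)/k_1}.
$$
It remains to bound the two expectations.

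For $L(f^*)$, the Lipschitz condition and the variance of a sample mean give
$$
\ell_{ij}(f^*)\le C^2\|\hat X_i-Z_i\|^2,\qquad
\mathbb E\big[\|\hat X_i-Z_i\|^2\,\big|\,\mathcal P_i\big]=\frac{\mathbb E[\|X_{i1}\|^2\mid\mathcal P_i]-\|Z_i\|^2}{h}\le\frac{B^2}{h}.\tag{3}
$$
Hence $L(f^*)\le B^2C^2/h$.

For $\mathbb E\Psi$, let $\ell'_{ij}$ be the losses on an independent copy of the training set. Then $L(f)-L_{\rm train}(f)$ is the average of $\frac1{k_1}\sum_i(\ell'_{ij}(f)-\ell_{ij}(f))$ over $j$ and over the copy. The supremum of an average is at most the average of the suprema. Each $j$ contributes the same expectation, because the rows of a group are exchangeable and $\hat X_i$ is symmetric in them. Thus
$$
\begin{aligned}
\mathbb E\Psi&\le\mathbb E\sup_f\frac1{k_1}\sum_{i=1}^{k_1}\big(\ell'_{i1}(f)-\ell_{i1}(f)\big)\\
&=\mathbb E\sup_f\frac1{k_1}\sum_{i=1}^{k_1}\sigma_i\big(\ell'_{i1}(f)-\ell_{i1}(f)\big)\le2\,\mathrm{Rad}_{k_1}(\mathcal F).
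\end{aligned}\tag{4}
$$
The equality holds because swapping a group with its copy preserves the joint law. This proves the first claim.

Finally, losses are at most $1$ and all terms of the bound are nonnegative. So its last term $a$ may be replaced by $\min(1,a)\le\sqrt a$. Here $\sqrt a=BC/\sqrt h$, which is at most the last term of $(\star)$. ∎

**Remark.** The proof also shows that, for every $k_2$,
$$
\mathbb E L_{\rm test}(\hat f)=\mathbb EL(\hat f)\le\mathbb E\Phi\le2\,\mathrm{Rad}_{k_1}(\mathcal F)+B^2C^2/h.
$$
If $\mathrm{Rad}_{k_1}(\mathcal F)\to0$, both test losses therefore tend to $0$ in mean and in probability as $k_1,h\to\infty$, at any relative speed. This is the convergence assertion of the original theorem.

### 3.2 Finite Test Sets

A finite test set has its own sampling error. To make room for it within the constants of $(\star)$, we bound the two summands of $\Phi$ separately.

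**Theorem 3.2.** *For every $k_2\ge1$, with probability at least $1-\delta$,*
$$
L_{\rm test}(\hat f)\le2\,\mathrm{Rad}_{k_1}(\mathcal F)+\sqrt{\frac12\Big(\frac1{k_1}+\frac1{k_2}\Big)\ln\frac2\delta}+\frac{8B^2C^2\ln(2/\delta)}{h}.
$$
*In particular, if $k_2\ge k_1/3$, then $L_{\rm test}(\hat f)$ is at most $(\star)$ with this probability.*

*Proof.* By $L(\hat f)\le\Phi$ and (3), we have $L_{\rm test}(\hat f)\le V+C^2W^2$, where
$$
V=\Psi+L_{\rm test}(\hat f)-L(\hat f),\qquad W=\Big(\frac1{k_1}\sum_{i=1}^{k_1}\|\hat X_i-Z_i\|^2\Big)^{1/2}.
$$
Apply (1) to $L_{\rm test}(\hat f)$ conditionally on the training set, with $v=1/k_2$, and then to $\Psi$, with $v=1/k_1$. This shows that $V$, whose mean is $\mathbb E\Psi$, satisfies (1) with $v=1/k_1+1/k_2$. By (2) and (4), $V$ is at most the sum of the first two terms with probability at least $1-\delta/2$.

Given $\mathcal P_1,\dots,\mathcal P_{k_1}$, the $k_1h$ training rows are independent. By the triangle inequality, replacing one of them changes $W$ by at most $2B/(h\sqrt{k_1})$, so $v=4B^2/h$. The conditional mean of $W$ is at most $B/\sqrt h$ by (3). By (2), with probability at least $1-\delta/2$,
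$$
W\le\frac B{\sqrt h}\Big(1+\sqrt{2\ln(2/\delta)}\Big)\le2B\sqrt{\frac{2\ln(2/\delta)}h}.
$$
The two events together give the first claim. For the second, use $1/k_1+1/k_2\le4/k_1$ and replace the last term by its square root as before. ∎

### 3.3 Learning without the Generated Feature

**Theorem 3.3.** *There is an instance on which, for all $k_1,k_2,h$, every predictor $f':\mathcal X\to[0,1]$ has population test loss at least $1/4$.*

*Proof.* Take $\mathcal X=[0,1]$ and $f^*(x,z)=|2z-1|$. Let $\mathcal P_i$ be Bernoulli with mean $0$, $\frac12$ or $1$, with probabilities $\frac14,\frac12,\frac14$. For a test row $(X,Y)$, the target $Y$ is a fair bit. Given either value of $Y$, the feature $X$ is also a fair bit. So $X$ and $Y$ are independent, and $\mathbb E(Y-f'(X))^2\ge\operatorname{Var}Y=1/4$. ∎

The constant is optimal, since $f'\equiv\frac12$ has loss at most $1/4$ on every instance.

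## 4 Analysis and Discussion

Table 1 compares the two proofs. Bounded differences and symmetrization are already present in the original, as the two ingredients of the Rademacher generalization theorem that it cites. Everything it does to handle the estimated means is replaced by line (3).

*Table 1. Steps used in the two proofs.*

| Step | Zhang et al. (2023) | Theorem 3.1 |
|---|---|---|
| Accuracy of a group mean | Hoeffding's inequality in each coordinate | Variance of a mean |
| Union bounds | Over coordinates, groups and two events | None |
| Perturbation estimate | For every $f\in\mathcal F$ | For $f^*$ only |
| Ideal problem with true means | Three transfers of the loss | None |
| Generalization | Cited theorem, then a comparison of two complexities | One use of (2), and line (4) |
| Group-size term | $6BC\sqrt{2d\ln(4d(k_1+k_2)/\delta)/h}$ | $B^2C^2/h$ |

## 5 Related Work

The model and the theorem are due to Zhang et al. (2023), and we know of no other proof of their statement. Our example in Theorem 3.3 modifies their mixture of Bernoulli distributions.

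The closest earlier analysis is in domain generalization. Blanchard et al. (2021, Section 3.3) study predictors that see a point together with the empirical distribution of its group. They treat groups as i.i.d. samples and pass to one point per group by convexity. Zhang et al. take the same step, and line (4) merges it with the textbook symmetrization argument (Mohri et al., 2018).

Another line of work learns from estimated mean embeddings. Lopez-Paz et al. (2015) prove a three-term bound similar to $(\star)$ for uniformly Lipschitz classes, and Szabó et al. (2016) analyze ridge regression. Both control all the estimated means and pay a logarithm of the number of groups.

Our tools are classical. Comparing the minimizer with a fixed predictor inside the supremum is the usual device in excess risk analysis (Koltchinskii, 2011). The treatment of $W$ adapts the standard bounded differences argument for the norm of a sample mean (Shawe-Taylor and Cristianini, 2004). Our contribution is to notice that the first device makes uniform control of the means unnecessary for this theorem.

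## 6 Conclusion & Limitations

The learning guarantee for GroupByThenMean follows from concentration of a single random variable, whose mean is bounded by a Rademacher complexity plus a variance.

Two limitations remain. 1) Like the original, our proof assumes bounded predictions and $f^*\in\mathcal F$. 2) For the finite average, Theorem 3.2 applies to every $k_2$, but we derive the exact expression $(\star)$ only when $k_2\ge k_1/3$. Appendix A shows that a condition of this form is necessary, and that for arbitrary minimizers the ratio $1/3$ cannot be lowered below $1/4$. We do not determine the best ratio between these values.

## A Small Test Sets

This appendix is not used in the proofs above. It shows that $(\star)$ cannot bound the finite average $L_{\rm test}(\hat f)$ for all $k_2$.

**Theorem A.1.** *Let $k_1\ge24k_2$ and $\delta=5^{-k_2}$. For any rule that selects $\hat f\in\mathcal F$ from the training set, there is an instance satisfying all the original assumptions on which $L_{\rm test}(\hat f)$ exceeds $(\star)$ with probability greater than $\delta$.*

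*Proof.* Take $A\subset S\subset\mathcal X=[0,1]$ with $|A|=N$ and $|S|=2N$. Let $\mathcal P_i$ be the point mass at a uniformly random element of $S$, and let
$$
\mathcal F=\{(x,z)\mapsto\mathbf 1_T(x):T\subseteq A\}.
$$
These functions ignore the generated feature, so $C=0$ and the choice of feature generation function is irrelevant. The class is finite, so $\mathrm{Rad}_k(\mathcal F)\to0$. For any $f^*\in\mathcal F$, all losses vanish outside $A$, which gives
$$
\mathrm{Rad}_{k_1}(\mathcal F)\le\Pr[\sigma_1=1,\ X_{11}\in A]=\tfrac14.
$$
Since $\ln(4/\delta)\le k_2\ln20<3k_2$, the value of $(\star)$ is less than $\frac12+\sqrt{6k_2/k_1}\le1$.

Now draw $f^*$ uniformly from $\mathcal F$. Consider the event that the points of the $k_2$ test groups are distinct, lie in $A$, and do not occur in the training set. Its probability tends to $2^{-k_2}$ as $N\to\infty$. On this event, given all the points and the training targets, the test targets are independent fair bits. So $\hat f$ gets all of them wrong with conditional probability $2^{-k_2}$. Because $4^{-k_2}>\delta$, for large $N$ some fixed $f^*$ has $\Pr[L_{\rm test}(\hat f)=1]>\delta$. ∎

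**Remark.** For an arbitrary minimizer, the same instance rules out every ratio $\rho\in(0,1/4)$. Take $f^*=0$ and $N=k_1^2$, and let $\hat f$ be the indicator of the points of $A$ absent from the training set. It has zero training loss. Given the training set, $k_2L_{\rm test}(\hat f)$ is binomial with success probability $\frac12-O(1/k_1)$. Let $k_1\to\infty$ with $k_2/k_1\to\rho$. By the central limit theorem,
$$
\Pr\Big[L_{\rm test}(\hat f)>\tfrac12+\sqrt{2\ln(4/\delta)/k_1}\Big]\ \to\ \Pr\Big[\mathcal N(0,1)>\sqrt{8\rho\ln(4/\delta)}\Big].
$$
The threshold on the left is at least $(\star)$. The right side equals $\delta^{4\rho+o(1)}$ as $\delta\to0$, and so exceeds $\delta$ for small $\delta$.
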